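\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\one}{\vec{1}}
\newcommand{\Ran}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Over-relaxation in the Distributed Kaczmarz Algorithm]{Strong Over-relaxation in the Distributed Kaczmarz Algorithm: An Exact Criterion and Rates in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The distributed Kaczmarz algorithm solves a linear system whose equations sit at the vertices of a weighted tree, each vertex having its own fixed relaxation parameter. Borgard et al.\ gave a sufficient condition for convergence that allows parameters larger than $2$. We give a necessary and sufficient condition, in semidefinite form, for convergence on all complex systems, or on all those whose Gram matrices obey prescribed upper bounds. It covers parameters for which an iteration is not a contraction. We then measure how much large parameters can help. Suppose that the tree has at least three vertices, that the rows are complex unit vectors, and that the nonzero squared singular values lie in $[\lambda,\Lambda]$, where $\lambda\le 1/2$ and $\Lambda\ge3$. The best worst-case spectral gap is then $\lambda/\Gamma$ up to a factor $O(\Lambda)$, where $\Gamma$ is an explicit function of the weighted tree. This order is reached by over-relaxing only at the leaves. For inconsistent systems, we bound the distance from the limit to a least-squares solution.
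\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a complex $k\times d$ matrix with nonzero rows $\vec a_1^*,\dots,\vec a_k^*$. The method of Kaczmarz \cite{Kac} treats the system $A\vec x=\vec b$ one equation at a time, cycling through the updates
\[
\vec x\mapsto \vec x+\omega\,\frac{b_i-\vec a_i^*\vec x}{\|\vec a_i\|^2}\,\vec a_i .
\]
Suppose that the relaxation parameter $\omega$ lies in $(0,2)$ and that the iteration starts at $\vec 0$. For a consistent system, the limit is the solution of minimal norm. For an inconsistent system, the full cycles still converge, and their limit approaches a weighted least-squares solution as $\omega\to0$; see \cite{Nat}.

Hegde, Keinert and Weber \cite{HKW} carried these facts over to equations stored at the vertices of a rooted tree. An estimate travels from the root to the leaves, is updated at every vertex, and is averaged on its way back. Borgard, Harding, Duba, Makdad, Mayfield, Tuggle and Weber \cite{Bor} gave each vertex $v$ its own parameter $\omega_v$. They call the parameters \emph{admissible} if certain subnetworks at the bottom of the tree act as strict contractions on the spans of their rows and $\omega_v\in(0,2)$ elsewhere. Their main theorems \cite[Theorems 2.8 and 3.4]{Bor} state that admissible parameters give convergence. Admissibility is only a sufficient condition, and the acceleration reported in \cite{Bor} is experimental. This leaves two questions: which parameters can be used, and how much can they gain?

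\subsection{Main Results}
No vertex sees the whole matrix, so we ask for parameters that work on a whole class of systems. The explicit parameter bounds of \cite[Corollary 4.1.1]{Bor} are of this kind: for unit rows, they use only the largest eigenvalues of some Gram matrices. All systems below are complex, and the parameters do not change between iterations.

First, we consider the class defined by any list of such eigenvalue bounds, including the empty list. We replace admissibility by a condition (Definition \ref{D:weak}) that is necessary and sufficient for convergence on the class, both for consistent systems (Theorem \ref{T:criterion}) and for arbitrary right-hand sides (Theorem \ref{T:inconsistent}). The condition does not mention the matrix $A$. Its main part is a family of linear matrix inequalities indexed by one real number. On every tree having a non-leaf vertex of weight less than $1/4$, it holds for parameters that no Euclidean contraction argument can reach (Proposition \ref{P:beyond}).

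Second, we find the best rate that can be guaranteed. Let $\mu_u$ be the weight of the path from the root to $u$, let $h_u$ be the height of the subtree at $u$, and set
\begin{equation}\label{E:Gamma}
\Gamma=\max_{u\text{ not a leaf}}\frac{\log_2(1+h_u)}{\mu_u},\qquad \mu_{\min}=\min_v\mu_v .
\end{equation}
Consider the systems with $k\ge3$ unit rows whose nonzero squared singular values lie in $[\lambda,\Lambda]$, where $0<\lambda\le1/2$ and $\Lambda\ge3$. Let $\rho$ be the spectral radius of the iteration. Up to a factor $O(\Lambda)$, the best worst-case value of $1-\rho$ is
\[
\frac{\lambda}{\Gamma}\quad\text{over all positive parameters},\qquad
\frac{\lambda}{\Gamma+1/\mu_{\min}}\quad\text{over parameters in }(0,2)
\]
(Theorem \ref{T:optimal}). For fixed $\Lambda$, this determines the gain from strong over-relaxation up to constants, uniformly over weighted trees. The gain can be of order $k/\log k$ or $k$, even against the best choice of weights (Corollary \ref{C:weights} and Section \ref{S:examples}). We do not determine the exact dependence on $\Lambda$ for every tree.

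\subsection{Notation}
The tree has vertex set $\mathcal V$, root $r$ and set of leaves $\mathcal L$, with $|\mathcal V|=k\ge2$ and $|\mathcal L|=t$. We write $u\to v$ if $v$ is a child of $u$, and $u\prec v$ if $u$ is a proper ancestor of $v$. An \emph{antichain} is a set of pairwise incomparable vertices. The height $h_u$ is the largest number of edges on a path descending from $u$.

Edges carry weights $w(u,v)>0$ with $\sum_{v:u\to v}w(u,v)=1$ for $u\notin\mathcal L$. The number $\mu_v$ is the product of the weights on the path from $r$ to $v$, and $\mu_r=1$. Thus $\mu_v=\sum_{\ell\in\mathcal L,\,\ell\succeq v}\mu_\ell$, and
\begin{equation}\label{E:antichain}
\sum_{u\in U}\mu_u\le\mu_g\qquad\text{for every antichain $U$ in the subtree at $g$.}
\end{equation}
Note that $\Gamma\ge1/\mu_u\ge1$ for every $u\notin\mathcal L$.

Equations are indexed by vertices. Rescaling an equation does not affect the algorithm, so we assume throughout that $\|\vec a_v\|=1$. The Gram matrix $G=AA^*$ then has entries $G_{vu}=\vec a_v^*\vec a_u$ and unit diagonal.

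We write $\Ran(X)$ for the range of a matrix $X$, $\|X\|$ for its spectral norm, $\rho(X)$ for its spectral radius, $\Delta(X)$ for its diagonal part, and $X[V]$ for its principal submatrix on $V$. The entrywise product is $X\circ Y$. Inequalities between Hermitian matrices refer to the semidefinite order. The vector $\one$ and the matrix $J$ have all entries equal to $1$.

\subsection{The Distributed Kaczmarz Algorithm in Matrix Form}
Fix parameters $\vec\omega\in(0,\infty)^{\mathcal V}$. In the \emph{dispersion} stage, a vertex $v$ receives an estimate $\vec x$ and sends
\[
\vec x_v=\vec x+\omega_v(b_v-\vec a_v^*\vec x)\vec a_v
\]
to its children. The root receives $\vec x^{(n)}$. The \emph{pooling} stage returns $\vec x^{(n+1)}=\sum_{\ell\in\mathcal L}\mu_\ell\vec x_\ell$.

Put $\theta_v=\mu_v\omega_v$ and $\Theta=\diag(\theta_v)$, and define
\[
K_{vu}=\begin{cases}1/\mu_u,&u\prec v,\\0,&\text{otherwise,}\end{cases}
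\qquad N=\Theta^{-1}+K,\qquad M=N\circ G .
\]
The matrix $N$ depends only on the weighted tree and the parameters. If ancestors are listed first, then $M$ is lower triangular with diagonal $\Theta^{-1}$, so $M$ is invertible. Let $P^{\vec\omega}$ be the restriction of $I-A^*M^{-1}A$ to its invariant subspace $\Ran(A^*)$.

\begin{lemma}\label{L:matrix}
The following statements hold.
\begin{enumerate}
\item $\vec x^{(n+1)}=\vec x^{(n)}+A^*M^{-1}(\vec b-A\vec x^{(n)})$.
\item For $\zeta\ne0$, the number $1-1/\zeta$ is an eigenvalue of $P^{\vec\omega}$ if and only if $M-\zeta G=(N-\zeta J)\circ G$ is singular.
\item The number $1$ is an eigenvalue of $P^{\vec\omega}$ if and only if some $\vec y\ne\vec0$ satisfies $G\vec y=\vec 0$ and $M\vec y\in\Ran(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the correction made at $v$ as $(y_v/\mu_v)\vec a_v$. The update at $v$ reads
\[
\frac{y_v}{\theta_v}=b_v-\vec a_v^*\vec x^{(n)}-\sum_{u\prec v}\frac{G_{vu}}{\mu_u}\,y_u ,
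\]
that is, $M\vec y=\vec b-A\vec x^{(n)}$. The leaves that inherit this correction have total weight $\mu_v$. Hence $\vec x^{(n+1)}-\vec x^{(n)}=\sum_vy_v\vec a_v=A^*\vec y$, which is (1).

The matrices $A^*M^{-1}A$ and $M^{-1}G$ have the same nonzero eigenvalues, and the corresponding eigenvectors of the first lie in $\Ran(A^*)$. This gives (2).

The map $\vec x\mapsto\vec y=M^{-1}A\vec x$ is a bijection from $\Ran(A^*)$ onto $M^{-1}\Ran(G)$. Moreover, $P^{\vec\omega}\vec x=\vec x$ means $A^*\vec y=\vec0$, or equivalently $G\vec y=\vec0$. This gives (3).
\end{proof}

\subsection{Classes of Systems}
Fix sets $V_1,\dots,V_c\subseteq\mathcal V$, which may overlap, and numbers $\Lambda_1,\dots,\Lambda_c\ge1$. Let $\mathcal C$ be the class of complex matrices $A$ with $k$ unit rows, and any number of columns, such that
\[
G[V_i]\le\Lambda_iI\qquad(1\le i\le c).
\]
When $c=0$, this is the class of all systems. We associate with $\mathcal C$ the convex cone
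\[
\mathcal K=\{Y\in\mathbb C^{k\times k}: Y\ge0\text{ and }Y[V_i]\le\Lambda_i\,\Delta(Y)[V_i]\text{ for }1\le i\le c\}.
\]

\begin{definition}\label{D:weak}
The parameters $\vec\omega$ are \emph{weakly admissible} for $\mathcal C$ if the following three conditions hold.
\begin{enumerate}
\item[(a)] $\mu_v\omega_v<2$ for every $v$.
\item[(b)] For every $\zeta$ with $\re\zeta=1/2$, there are a complex diagonal matrix $D$ and matrices $Z_i\ge0$, supported on $V_i\times V_i$, such that $X=N-\zeta J$ satisfies
\begin{equation}\label{E:LMI}
DX+X^*D^*+\sum_{i=1}^c\bigl(Z_i-\Lambda_i\Delta(Z_i)\bigr)>0 .
\end{equation}
\item[(c)] No nonzero $Y\in\mathcal K$ satisfies both $Y\one=\vec0$ and $(N\circ Y)\one\in\Ran(Y)$.
\end{enumerate}
\end{definition}

For each $\zeta$, condition (b) is a linear matrix inequality of size $k$. Condition (c) is the infeasibility of one semidefinite program. Indeed, we may normalize $\tr Y=1$, and for $Y\ge0$ we have $\vec q\in\Ran(Y)$ exactly when $\left(\begin{smallmatrix}Y&\vec q\\ \vec q^{\,*}&\beta\end{smallmatrix}\right)\ge0$ for some $\beta$.

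\subsection{Related Work}
The closest works are \cite{HKW,Bor}; a randomized algorithm on trees is studied in \cite{KW}. Parameters beyond $2$ also occur in averaged block methods \cite{Nec}. A general calculus for them is provided by conically averaged operators \cite{BDP} and relaxed cutters \cite{Ceg,CRZ}, where two factors may be composed if their parameters satisfy $\omega\omega'<4$. Those results yield sufficient conditions through norm inequalities. Proposition \ref{P:beyond} gives convergent iterations that are not conically averaged.

Lemma \ref{L:alternative} is a complex, constrained version of the Barker--Berman--Plemmons alternative for diagonal stability \cite{BBP}. The link between diagonal stability and entrywise products with semidefinite matrices is due to Kraaijevanger \cite{Kra}. Treating a Gram matrix as the unknown is also the basis of performance estimation \cite{DT}, which was applied to finitely many Gauss--Seidel steps in \cite{AKZ}. Here these ideas are applied to the eigenvalue problem of the iteration on a tree.

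On a path, the algorithm is the classical Kaczmarz method, or equivalently SOR. Lemma \ref{L:matrix}(1) and the Householder--John identity \eqref{E:energy} are standard in that case; see \cite{Nat}, and \cite{HH,YD} for recent analyses. Oswald \cite{Osw} showed that optimally relaxed SOR, with one common parameter, loses a factor $\log k$ in the worst case; see also \cite{OZ}. We borrow his two tools, triangular truncation \cite{KP} and Toeplitz examples. What we add is the truncation estimate for a weighted tree and an obstruction that holds against all vertex-dependent parameters.

\section{Consistent Systems}

We reach Theorem \ref{T:criterion} through two lemmas. The eigenvalue equation is not jointly linear in the Gram matrix and the eigenvector. The first lemma merges these two unknowns into one element of $\mathcal K$, with no loss.

\begin{lemma}\label{L:lift}
Let $X$ be a complex $k\times k$ matrix.
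\begin{enumerate}
\item The matrix $X\circ G$ is singular for some $A\in\mathcal C$ if and only if $(X\circ Y)\one=\vec0$ for some nonzero $Y\in\mathcal K$.
\item The operator $P^{\vec\omega}$ has the eigenvalue $1$ for some $A\in\mathcal C$ if and only if condition \textup{(c)} fails.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $A\in\mathcal C$ and $\vec y\ne\vec0$, put $E=\diag(\vec y)$ and $Y=E^*GE$. Since $\Delta(Y)=E^*E$, the matrix $Y$ is a nonzero element of $\mathcal K$. For every matrix $X$,
\begin{equation}\label{E:lift}
(X\circ Y)\one=E^*(X\circ G)\vec y .
\end{equation}
This proves the forward implication in (1). If $G\vec y=\vec0$ and $M\vec y\in\Ran(G)=\Ran(A)$, then \eqref{E:lift} gives $Y\one=\vec0$ and $(N\circ Y)\one\in\Ran(E^*A)=\Ran(Y)$. By Lemma \ref{L:matrix}(3), this proves the forward implication in (2).

Conversely, let $Y\in\mathcal K$ be nonzero. Put $y_v=\sqrt{Y_{vv}}$ and $S=\{v:y_v>0\}$. Define $G_{vu}=Y_{vu}/(y_vy_u)$ for $u,v\in S$, and let $G$ agree with $I$ in all other entries. Then $G\ge0$ has unit diagonal, and $G[V_i]\le\Lambda_iI$ because $Y\in\mathcal K$ and $\Lambda_i\ge1$. Thus $A=G^{1/2}$ belongs to $\mathcal C$. The rows of $Y$ outside $S$ vanish, so $Y=E^*GE$ and \eqref{E:lift} holds.

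For every $X$, the vector $(X\circ G)\vec y$ is supported on $S$, where $E$ is invertible. Hence $(X\circ Y)\one=\vec0$ implies $(X\circ G)\vec y=\vec0$, which completes (1). In the same way, $Y\one=\vec0$ implies $G\vec y=\vec0$, and $(N\circ Y)\one=Y\vec z$ implies $M\vec y=GE\vec z$. This completes (2).
\end{proof}

\begin{lemma}\label{L:alternative}
For a complex $k\times k$ matrix $X$, exactly one of the following holds.
\begin{enumerate}
\item Some nonzero $Y\in\mathcal K$ satisfies $(X\circ Y)\one=\vec0$.
\item Inequality \eqref{E:LMI} has a solution $D,Z_1,\dots,Z_c$ of the form required in \textup{(b)}.
\end{enumerate}
\end{lemma}

\begin{proof}
The cone $\mathcal K$ is closed under transposition, and $(X\circ Y)\one$ lists the diagonal entries of $XY^T$. So (1) says that $\Delta(XW)=0$ for some nonzero $W\in\mathcal K$. If $H$ denotes the left side of \eqref{E:LMI} and $W$ is Hermitian, then
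\begin{equation}\label{E:pairing}
\tr(HW)=2\re\tr(DXW)+\sum_i\tr\bigl(Z_i(W-\Lambda_i\Delta(W))\bigr).
\end{equation}
Under (1), this is at most $0$, which rules out $H>0$.

If (2) fails, then the convex cone of all such $H$ misses the open cone of positive definite matrices. Separating the two cones gives a nonzero $W\ge0$ with $\tr(HW)\le0$ for every $H$. Varying $D$ in \eqref{E:pairing} yields $\Delta(XW)=0$. Varying the $Z_i$ yields $W\in\mathcal K$.
\end{proof}

\begin{theorem}\label{T:criterion}
For any weighted tree and any $\vec\omega\in(0,\infty)^{\mathcal V}$, the following are equivalent.
\begin{enumerate}
\item For every $A\in\mathcal C$, $\vec b\in\Ran(A)$ and $\vec x^{(0)}\in\Ran(A^*)$, the distributed Kaczmarz algorithm converges to the solution of minimal norm.
\item $\rho(P^{\vec\omega})<1$ for every $A\in\mathcal C$.
\item The parameters are weakly admissible for $\mathcal C$.
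\end{enumerate}
\end{theorem}

\begin{proof}
The solution $\vec x$ of minimal norm lies in $\Ran(A^*)$, and $\vec x^{(n)}-\vec x=(P^{\vec\omega})^n(\vec x^{(0)}-\vec x)$. Hence (1) and (2) are equivalent.

The map $\zeta\mapsto1-1/\zeta$ sends the line $\re\zeta=1/2$ onto the unit circle with the point $1$ removed. By Lemmas \ref{L:matrix}, \ref{L:lift} and \ref{L:alternative}, conditions (b) and (c) together say precisely that $P^{\vec\omega}$ has no eigenvalue of modulus $1$ for any $A\in\mathcal C$. The matrix $A=I$ belongs to $\mathcal C$ and gives $P^{\vec\omega}=I-\Theta$. Therefore (2) implies (3).

Now assume (3) and let $A\in\mathcal C$. For $0\le\sigma\le1$, the matrix $G_\sigma=(1-\sigma)I+\sigma G$ is the Gram matrix of a member of $\mathcal C$. Put
\[
B_\sigma=I-(N\circ G_\sigma)^{-1}G_\sigma .
\]
By (b), the only possible eigenvalue of $B_\sigma$ on the unit circle is $1$. For $\sigma<1$ this is excluded too, because $G_\sigma$ is invertible. By (a), $\rho(B_0)<1$. Continuity of the spectral radius now gives $\rho(B_\sigma)<1$ for all $\sigma<1$, and so $\rho(B_1)\le1$.

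Every eigenvalue of $P^{\vec\omega}$ other than $1$ is an eigenvalue of $B_1$. Thus the spectrum of $P^{\vec\omega}$ lies in the closed unit disc. It avoids the unit circle by (b) and (c), which proves (2).
\end{proof}

In particular, parameters that are admissible in the sense of \cite{Bor} for each $A\in\mathcal C$ are weakly admissible. Admissibility forces $\|P^{\vec\omega}\|\le1$ \cite[Lemma 1.2]{Bor}. We show next that weak admissibility does not.

\begin{proposition}\label{P:beyond}
Suppose that $u\to v$ and $\mu_u<1/4$. Let $\omega_u=1/\mu_u$ and $\omega_v=1/w(u,v)$, and let all other parameters equal $\varepsilon$. For all sufficiently small $\varepsilon>0$, these parameters are weakly admissible for the class of all systems. Nevertheless, there are $A$ and $\vec x\in\Ran(A^*)$ with
\[
\re\,\vec x^{\,*}P^{\vec\omega}\vec x>\|\vec x\|^2 .
\]
For this $A$, we have $\|(1-\alpha)I+\alpha P^{\vec\omega}\|>1$ for every $\alpha>0$.
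\end{proposition}

\begin{proof}
Put $\beta=1/\mu_u>4$. Then $\theta_u=1$, $\theta_v=1/\beta$, and
\[
N':=N[\{u,v\}]=\begin{pmatrix}1&0\\ \beta&\beta\end{pmatrix}.
\]
Condition (a) holds for $\varepsilon<2$. Suppose that (b) or (c) fails along a sequence $\varepsilon_n\to0$, and let $N_n$ be the corresponding matrices. By Lemma \ref{L:alternative} in the first case, and by definition in the second, the failure has a witness $Y_n\ge0$ of trace $1$. In the first case $((N_n-\zeta_nJ)\circ Y_n)\one=\vec0$ with $\re\zeta_n=1/2$. In the second case $Y_n\one=\vec0$ and $(N_n\circ Y_n)\one\in\Ran(Y_n)$. Either way,
\begin{equation}\label{E:witness}
\re\,\one^{\,*}(N_n\circ Y_n)\one=\tfrac12\,\one^{\,*}Y_n\one .
\end{equation}

The diagonal entries of $N_n$ outside $\{u,v\}$ tend to $+\infty$, and its other entries are fixed. So \eqref{E:witness} forces the diagonal entries of $Y_n$ outside $\{u,v\}$ to tend to $0$. Along a subsequence, $Y_n$ converges to a matrix $Y\ge0$ of trace $1$ supported on $\{u,v\}^2$, which we regard as a $2\times2$ matrix. Dropping nonnegative terms from \eqref{E:witness} gives
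\[
\re\,\one^{\,*}(N'\circ Y)\one\le\tfrac12\,\one^{\,*}Y\one .
\]
If the right side were $0$, then $Y=\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and the left side would be $1/2$. Hence $\one^{\,*}Y\one>0$, and for large $n$ we are in the first case.

The numbers $\im\zeta_n=\im\bigl(\one^{\,*}(K\circ Y_n)\one\bigr)/\one^{\,*}Y_n\one$ are therefore bounded. We may assume that $\zeta_n\to\zeta$, where $\re\zeta=1/2$. Passing to the limit in rows $u$ and $v$ gives $((N'-\zeta J)\circ Y)\one=\vec0$. By Lemma \ref{L:lift}(1) in size $2$, there is $g$ with $|g|\le1$ such that
\[
0=\det\begin{pmatrix}1-\zeta&-\zeta\bar g\\(\beta-\zeta)g&\beta-\zeta\end{pmatrix}
=(\beta-\zeta)\bigl(1-(1-|g|^2)\zeta\bigr).
\]
Both factors have positive real part, a contradiction.

For the second assertion, let $G$ agree with $I$ except that $G_{uv}=G_{vu}=g\in(2/\sqrt\beta,1)$, and let $A=G^{1/2}$. The principal minor of $M+M^*$ on $\{u,v\}$ is $4\beta-\beta^2g^2<0$. Choose $\vec y$ with $\re\,\vec y^{\,*}M\vec y<0$ and put $\vec x=A^{-1}M\vec y$. Then $\vec x^{\,*}(I-P^{\vec\omega})\vec x=\vec y^{\,*}M^*\vec y$ has negative real part. Testing on this $\vec x$ also gives the norm inequality.
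\end{proof}

\section{Inconsistent Systems}

The same criterion governs arbitrary right-hand sides. Let $\vec z_\Theta$ denote the minimizer of $\|\Theta^{1/2}(\vec b-A\vec x)\|$ over $\vec x\in\Ran(A^*)$. This is the weighted least-squares solution considered in \cite[Theorem 3.4]{Bor}.

\begin{theorem}\label{T:inconsistent}
The algorithm converges for every $A\in\mathcal C$, $\vec b\in\mathbb C^k$ and $\vec x^{(0)}\in\Ran(A^*)$ if and only if the parameters are weakly admissible for $\mathcal C$.

For any $A$ with $\rho(P^{\vec\omega})<1$ and any $\vec x^{(0)}\in\Ran(A^*)$, the limit is the unique $\vec z\in\Ran(A^*)$ with $A^*M^{-1}(\vec b-A\vec z)=\vec0$. If in addition $\delta:=\|\Theta^{1/2}(K\circ G)\Theta^{1/2}\|<1$, then
\begin{equation}\label{E:bias}
\|\Theta^{1/2}A(\vec z-\vec z_\Theta)\|\le\frac{\delta}{1-\delta}\,\|\Theta^{1/2}(\vec b-A\vec z_\Theta)\| .
\end{equation}
\end{theorem}

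\begin{proof}
By Lemma \ref{L:matrix},
\[
\vec x^{(n)}=(P^{\vec\omega})^n\vec x^{(0)}+\sum_{j<n}(P^{\vec\omega})^jA^*M^{-1}\vec b .
\]
As $\vec b$ varies, $A^*M^{-1}\vec b$ runs through all of $\Ran(A^*)$. So convergence for all $\vec b$ and $\vec x^{(0)}$ is equivalent to $\rho(P^{\vec\omega})<1$, and the limit is then the unique fixed point in $\Ran(A^*)$. Theorem \ref{T:criterion} gives the first assertion.

To prove \eqref{E:bias}, put $\tilde A=\Theta^{1/2}A$, $L=\Theta^{1/2}(K\circ G)\Theta^{1/2}$ and $\vec q=\Theta^{1/2}(\vec b-A\vec z_\Theta)$. Define $\vec y$ by
\[
(I+L)\vec y=\Theta^{1/2}(\vec b-A\vec z)=\vec q-\tilde A(\vec z-\vec z_\Theta).
\]
Since $I+L=\Theta^{1/2}M\Theta^{1/2}$, the fixed point equation says that $\tilde A^*\vec y=\vec0$. The normal equations say that $\tilde A^*\vec q=\vec0$. Taking the inner product of the display with $\vec y$ gives $(1-\delta)\|\vec y\|\le\|\vec q\|$. Projecting it onto $\Ran(\tilde A)$ gives $\|\tilde A(\vec z-\vec z_\Theta)\|\le\delta\|\vec y\|$.
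\end{proof}

\begin{remark}
Multiplying all parameters by $s$ multiplies $\delta$ by $s$ and leaves $\vec z_\Theta$ unchanged. The error is therefore $O(s)$. The term $o(s)$ in \cite[Theorem 3.4]{Bor} has to be read in this sense. For example, take the scalar equations $x=0$ at the root and $x=1$ at its only child, both with parameter $s$. The limit is $1/(2-s)$, while the least-squares solution is $1/2$.
\end{remark}

\section{Over-relaxation at the Leaves}

In this section we analyze the parameters $\omega_v=s/\mu_v$, which give every equation the same total weight. The size of $s$ that we can allow is controlled by the norm of $K\circ G$. We begin with the standard dyadic estimate for triangular truncation; compare \cite{KP}.

\begin{lemma}\label{L:stair}
Give the rows $v$ and columns $u$ of a rectangular matrix $X$ labels $\alpha(v),\beta(u)\in\{0,\dots,n\}$. The matrix obtained by keeping only the entries with $\beta(u)<\alpha(v)$ has norm at most $\lceil\log_2(n+1)\rceil\|X\|$.
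\end{lemma}

\begin{proof}
Write the labels with $\lceil\log_2(n+1)\rceil$ binary digits, and sort the retained entries by the first digit at which $\alpha(v)$ and $\beta(u)$ differ. For a fixed position, each common prefix determines a submatrix of $X$. Different prefixes use disjoint rows and disjoint columns. So each position contributes a matrix of norm at most $\|X\|$.
\end{proof}

\begin{lemma}\label{L:truncation}
Every $k\times k$ matrix $X$ satisfies $\|K\circ X\|\le10\,\Gamma\|X\|$. If $0\le G\le\Lambda I$, then $\|K\circ G\|\le5\,\Gamma\Lambda$.
\end{lemma}

\begin{proof}
Divide the non-leaf vertices into the levels
\[
U_j=\{u\notin\mathcal L:2^{-j-1}<\mu_u\le2^{-j}\},\qquad 0\le j\le e,
\]
where $U_e$ is the last nonempty level. Then $2^e\le\Gamma$. Let $g$ be a $\prec$-minimal element of $U_j$. By \eqref{E:antichain}, the subtree at $g$ cannot contain two incomparable elements of $U_j$. Since $\mu$ is monotone along paths, the elements of $U_j$ in this subtree form a path
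\[
g=u_0\to u_1\to\dots\to u_{n-1},\qquad n\le h_g .
\]
We call this path a \emph{chain}. The chains partition the non-leaf vertices.

Let $p(v)$ denote the parent of $v$. The entry $K_{vu}$ is nonzero exactly when $v\neq r$ and $u\preceq p(v)$. Write
\[
K=K'+\sum_{j<e}K_j .
\]
Here $K'$ holds the entries for which $u$ and $p(v)$ lie in the same level. The matrix $K_j$ holds those for which $u\in U_j$ and $p(v)$ lies in a later level.

The matrix $K'\circ X$ has one block for each chain. Its columns are the vertices of the chain, and its rows are their children. Different blocks have disjoint rows and disjoint columns. Apply Lemma \ref{L:stair} with $\beta(u_a)=a$, and with $\alpha(v)=a+1$ when $p(v)=u_a$. The column factors $1/\mu_{u_a}$ are at most $2/\mu_g$. Hence
\[
\|K'\circ X\|\le\max_g\frac{2\lceil\log_2(1+h_g)\rceil}{\mu_g}\,\|X\|\le4\Gamma\|X\| .
\]

The matrix $K_j\circ X$ has one block for each chain in $U_j$. These blocks also have disjoint rows and columns, because the first vertices of the chains are incomparable. Fix such a chain. For a row $v$ of its block, let $a(v)$ be the largest index $a$ with $u_a\prec p(v)$. The path to $p(v)$ leaves the chain through a non-leaf child of $u_{a(v)}$, and this child has weight greater than $2^{-e-1}$. Choosing one such child for each value of $a(v)$ gives an antichain. By \eqref{E:antichain}, the distinct values $a_1<\dots<a_m$ of $a(v)$ satisfy $m<2^{e+1-j}$.

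Put $\alpha(v)=i$ when $a(v)=a_i$, and put $\beta(u_a)=\#\{i:a_i<a\}$. Then $a\le a(v)$ if and only if $\beta(u_a)<\alpha(v)$. Lemma \ref{L:stair} gives $\|K_j\circ X\|\le2^{j+1}(e+1-j)\|X\|$. Finally,
\[
\sum_{j<e}2^{j+1}(e+1-j)\le2^{e+1}\sum_{i\ge1}\frac{i+1}{2^i}=6\cdot2^e\le6\Gamma .
\]
This proves the first estimate. The second follows by taking $X=G-\frac\Lambda2I$, since $K$ has zero diagonal.
\end{proof}

For $0<\lambda\le\Lambda$, let $\mathcal S(\lambda,\Lambda)$ be the class of complex matrices with $k$ unit rows for which the nonzero eigenvalues of $G$ lie in $[\lambda,\Lambda]$.

\begin{theorem}\label{T:upper}
Let $A\in\mathcal S(\lambda,\Lambda)$, and let $\omega_v=s/\mu_v$ with $0<s\le1/(25\Lambda\Gamma)$. Then
\[
\|P^{\vec\omega}\|^2\le1-s\lambda .
\]
For every $\vec b$ and every $\vec x^{(0)}\in\Ran(A^*)$, the limit $\vec z$ and the least-squares solution $\vec z_{LS}=A^\dagger\vec b$ satisfy
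\[
\|A(\vec z-\vec z_{LS})\|\le7s\Lambda\Gamma\,\|\vec b-A\vec z_{LS}\| .
\]
\end{theorem}

\begin{proof}
Let $\vec x\in\Ran(A^*)$ and $\vec y=M^{-1}A\vec x$. Expanding $\|\vec x-A^*\vec y\|^2$ gives
\begin{equation}\label{E:energy}
\|\vec x\|^2-\|P^{\vec\omega}\vec x\|^2=\vec y^{\,*}(M+M^*-G)\vec y .
\end{equation}
Here $\Theta=sI$, so $sM=I+sK\circ G$. Lemma \ref{L:truncation} gives $\delta=s\|K\circ G\|\le5s\Lambda\Gamma\le1/5$. Also $s\|G\|\le1/25$. It follows that $s(M+M^*-G)\ge\frac{39}{25}I$ and $\|\vec y\|\ge\frac56s\|A\vec x\|$. The right side of \eqref{E:energy} is therefore at least $\frac{39}{36}s\|A\vec x\|^2\ge s\lambda\|\vec x\|^2$. The last assertion follows from \eqref{E:bias}, because $\delta/(1-\delta)\le\frac{25}4s\Lambda\Gamma$.
\end{proof}

\begin{remark}\label{R:leaves}
At a non-leaf vertex, these parameters satisfy $\omega_u\le s\Gamma<1$, since $\Lambda\ge\|G\|\ge1$. Only the leaves can be over-relaxed, and their parameters can be arbitrarily large.
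\end{remark}

\section{The Optimal Worst-Case Rate}

We now show that, for fixed $\Lambda$, no choice of parameters improves on Theorem \ref{T:upper} by more than a constant factor. Define the worst-case spectral gap $\gamma(\vec\omega)$ and the number $\tau$ by
\[
\gamma(\vec\omega)=\inf_{A\in\mathcal S(\lambda,\Lambda)}\bigl(1-\rho(P^{\vec\omega})\bigr),\qquad
\tau=\max_v\frac1{\theta_v}.
\]
We first construct a singular Gram matrix, and then move it into the class.

\begin{lemma}\label{L:singular}
Suppose that $k\ge3$ and $\theta_v<2$ for all $v$. There is a matrix $G_0\ge0$ with unit diagonal such that
\begin{enumerate}
\item its kernel is spanned by a unit vector $\vec y$,
\item its nonzero eigenvalues lie in $[1/2,5/2]$,
\item the number $\eta=\vec y^{\,*}(N\circ G_0)\vec y$ satisfies $|\eta|\ge(\tau+\Gamma)/225$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each construction, the rows that we do not specify are orthonormal and orthogonal to the specified ones. Taking $\vec a_u=\vec a_v$ for two distinct vertices gives (1) and (2), with $\vec y=(\vec e_u-\vec e_v)/\sqrt2$ and
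\[
\eta=\tfrac12\bigl(1/\theta_u+1/\theta_v-K_{uv}-K_{vu}\bigr).
\]
Note that $K_{uv}+K_{vu}\le\Gamma$. If $\tau\ge2\Gamma$, choose $v$ with $1/\theta_v=\tau$. Then $\eta\ge(\tau-\Gamma)/2\ge(\tau+\Gamma)/6$.

From now on let $\tau<2\Gamma$, so that it suffices to achieve $|\eta|\ge\Gamma/75$. If $h_r=1$, then $\Gamma=1$, and taking $u$ and $v$ to be leaves gives $\eta>1/2$.

Suppose that $h_r\ge2$. There is a non-leaf vertex $u\ne r$ with $\log_2(1+h_u)/\mu_u\ge\Gamma/2$. Indeed, if the maximum in \eqref{E:Gamma} is attained at $r$, take a child of height $h_r-1$ and use $h_r^2\ge1+h_r$. Choose a path $u=u_1\to\dots\to u_n$ with $n=h_u+1\ge2$.

Let $H$ be the $n\times n$ matrix with zero diagonal and $H_{jl}=1/(j-l)$ for $j\ne l$. It is real and antisymmetric, and Hilbert's inequality states that $\|H\|\le\pi$. So $I+\frac{\mathrm i}{2\pi}H$ is Hermitian with spectrum in $[1/2,3/2]$. Choose $\vec a_{u_1},\dots,\vec a_{u_n}\in\mathbb C^n$ with this Gram matrix. By antisymmetry, $\|\sum_j\vec a_{u_j}\|^2=n$, and so
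\[
\vec a_r=-\frac1{\sqrt n}\sum_{j=1}^n\vec a_{u_j}
\]
is a unit vector. The operator $\vec a_r\vec a_r^*+\sum_j\vec a_{u_j}\vec a_{u_j}^*$ on $\mathbb C^n$ has spectrum in $[1/2,5/2]$. Hence (1) and (2) hold, with $y_r=1/\sqrt2$, $y_{u_j}=1/\sqrt{2n}$, and all other entries of $\vec y$ equal to $0$.

The diagonal of $N$ contributes a real number to $\eta$. So does column $r$ of $K$, since $G_0\vec y=\vec0$ gives $\sum_{v\ne r}y_v(G_0)_{vr}y_r=-y_r^2$. Using $\mu_{u_l}\le\mu_u$, we obtain
\[
\im\eta=\frac1{4\pi n}\sum_{l<j}\frac1{\mu_{u_l}(j-l)}
\ge\frac1{4\pi n\mu_u}\sum_{p=1}^{n-1}\frac{n-p}{p}
=\frac1{4\pi\mu_u}\sum_{p=2}^n\frac1p .
\]
The last sum is at least $\ln\frac{n+1}2\ge\frac12\ln n$. Therefore $|\eta|\ge\frac{\ln2}{16\pi}\Gamma\ge\Gamma/75$.
\end{proof}

The next proof uses two classical results \cite[Sections 6.4 and 4.3]{Ran}. \emph{Vesentini's theorem} states that $\log\rho(F)$ is subharmonic whenever $F$ is a holomorphic matrix-valued function. The \emph{two-constant theorem} concerns a subharmonic function $f\le b$ on a bounded plane domain. If the upper limits of $f$ are at most $a$ on a Borel subset of the boundary having harmonic measure $\alpha$ at $\xi_0$, then $f(\xi_0)\le\alpha a+(1-\alpha)b$.

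\begin{proposition}\label{P:lower}
There is an absolute constant $C$ such that, whenever $k\ge3$, $0<\lambda\le1/2$ and $\Lambda\ge3$, all positive parameters satisfy
\[
\gamma(\vec\omega)\le\frac{C\lambda}{\tau+\Gamma}.
\]
\end{proposition}

\begin{proof}
If some $\theta_v\ge2$, then $A=I$ shows that $\gamma(\vec\omega)\le0$. Otherwise take $G_0$, $\vec y$ and $\eta$ from Lemma \ref{L:singular}, and put $R=\tau+\Gamma$. For complex $\xi$ with $0<|\xi|<1$, define
\[
G_\xi=(1-\xi)G_0+\xi I,\qquad F(\xi)=\xi\,G_\xi^{-1}(N\circ G_\xi).
\]
In an orthonormal eigenbasis of $G_0$, the matrix $\xi G_\xi^{-1}$ is diagonal. Its entry at $\vec y$ is $1$. Its other entries have the form $\xi/(g+\xi(1-g))$ with $g\in[1/2,5/2]$. These denominators do not vanish for $|\xi|<1$, and they have modulus at least $1/8$ for $|\xi|\le3/4$. Thus $F$ extends holomorphically to the unit disc, with
\[
F(0)=\vec y\,\vec y^{\,*}(N\circ G_0),\qquad\rho(F(0))=|\eta|\ge R/225 .
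\]
For $|\xi|\le3/4$ we have $\|\xi G_\xi^{-1}\|\le6$. Moreover, Lemma \ref{L:truncation} gives
\[
\|N\circ G_\xi\|=\|\Theta^{-1}+(1-\xi)K\circ G_0\|\le\tau+\tfrac74\cdot\tfrac{25}2\Gamma\le22R .
\]
Hence $\rho(F(\xi))\le132R$ for $|\xi|\le3/4$.

Consider the disc $|\xi|<3\lambda/2$ with the segment $[\lambda,3\lambda/2]$ removed. The harmonic measure $\alpha>0$ of this segment at $0$ does not depend on $\lambda$, by scaling. Let $m$ be the maximum of $\rho(F)$ on the segment. The two theorems above give
\[
R/225\le m^\alpha(132R)^{1-\alpha}.
\]
So $m\ge c_0R$ for an absolute constant $c_0>0$.

Let $\xi\in[\lambda,3\lambda/2]$ attain this maximum. The matrix $G_\xi$ has unit diagonal and spectrum in $[\lambda,5/2]$, so $A=G_\xi^{1/2}$ belongs to $\mathcal S(\lambda,\Lambda)$. For this $A$, the matrix $G^{-1}M$ has an eigenvalue $\zeta$ with $|\zeta|=m/\xi\ge2c_0R/(3\lambda)$. By Lemma \ref{L:matrix}(2),
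\[
1-\rho(P^{\vec\omega})\le1-|1-1/\zeta|\le\frac1{|\zeta|}\le\frac{3\lambda}{2c_0R}. \qedhere
\]
\end{proof}

\begin{theorem}\label{T:optimal}
Let $k\ge3$, $0<\lambda\le1/2$ and $\Lambda\ge3$. With the absolute constant $C$ of Proposition \ref{P:lower}, every weighted tree satisfies
\begin{gather*}
\frac{\lambda}{50\Lambda\Gamma}\le\sup_{\vec\omega\in(0,\infty)^{\mathcal V}}\gamma(\vec\omega)\le\frac{C\lambda}{\Gamma},\\
\frac{\lambda}{50\Lambda(\Gamma+1/\mu_{\min})}\le\sup_{\vec\omega\in(0,2)^{\mathcal V}}\gamma(\vec\omega)\le\frac{2C\lambda}{\Gamma+1/\mu_{\min}} .
\end{gather*}
\end{theorem}

\begin{proof}
Theorem \ref{T:upper} gives $\gamma(\vec\omega)\ge s\lambda/2$ for $\omega_v=s/\mu_v$. Take $s=1/(25\Lambda\Gamma)$ in the first line. In the second take $s=1/(25\Lambda(\Gamma+1/\mu_{\min}))$, which makes every $\omega_v<2$. The upper bounds follow from Proposition \ref{P:lower}, since $\tau>1/(2\mu_{\min})$ when all parameters are less than $2$.
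\end{proof}

The weights can be optimized as well. Let
\[
\Phi=\max_U\sum_{u\in U}\log_2(1+h_u),
\]
where $U$ runs over the antichains of non-leaf vertices. This number depends only on the rooted tree.

\begin{corollary}\label{C:weights}
Every choice of weights has $\Gamma\ge\Phi$ and $1/\mu_{\min}\ge t$. Some choice has both $\Gamma\le2\Phi$ and $1/\mu_{\min}\le2t$. Hence, under the hypotheses of Theorem \ref{T:optimal} and up to a factor $O(\Lambda)$, the best worst-case gap over all weights is $\lambda/\Phi$ for unrestricted parameters and $\lambda/(\Phi+t)$ for parameters in $(0,2)$.
\end{corollary}

\begin{proof}
The first assertion follows from \eqref{E:antichain} and $\log_2(1+h_u)\le\Gamma\mu_u$.

For the second, let $\Phi_v$ and $t_v$ be the values of $\Phi$ and $t$ for the subtree at $v$, with $\Phi_v=0$ and $t_v=1$ at a leaf. For $u\notin\mathcal L$, we have $\Phi_u\ge\log_2(1+h_u)$ and $\Phi_u\ge\sum_{v:u\to v}\Phi_v$. Starting from $f_r=\Phi$ and working downward, we can therefore choose numbers $f_v\ge\Phi_v$ with $f_u=\sum_{v:u\to v}f_v$. Put
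\[
\mu_v=\frac{f_v}{2\Phi}+\frac{t_v}{2t},\qquad w(u,v)=\frac{\mu_v}{\mu_u}.
\]
These are valid weights, and they satisfy both bounds. The last assertion now follows from Theorem \ref{T:optimal}.
\end{proof}

\begin{remark}
The constant $C$ supplied by the proof is very large, but the gain itself has a simple explicit lower bound when $t\ge2$. Take two leaves $u,v$ with $\mu_v=\mu_{\min}$, and let $G$ agree with $I$ except that $G_{uv}=G_{vu}=1-\lambda$. Then $M=\Theta^{-1}$. The Rayleigh quotient at $\vec e_u-\vec e_v$ shows that $M-\zeta G$ is singular for some $\zeta\ge1/(2\lambda\theta_v)$. So all parameters in $(0,2)$ have $\gamma(\vec\omega)\le4\lambda\mu_{\min}$. Under the hypotheses of Theorem \ref{T:optimal}, the ratio of the two suprema there is thus at least $1/(200\Lambda\Gamma\mu_{\min})$.
\end{remark}

\section{Examples}\label{S:examples}

Let $k\ge3$ and $\lambda\le1/2$, and fix $\Lambda\ge3$. By Theorem \ref{T:optimal}, allowing parameters beyond $2$ multiplies the best worst-case gap by a factor of order $1+1/(\Gamma\mu_{\min})$, with constants depending only on $\Lambda$. We evaluate this factor on three families.

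\emph{Paths.} Here $\Gamma=\log_2k$ and $\mu_{\min}=1$, so the gain is bounded. The logarithmic loss found in \cite{Osw} persists even if every equation has its own parameter.

\emph{Complete trees.} Take the complete $m$-ary tree of height $h$, with $m\ge2$ and equal weights. Then $\Gamma=\Phi=m^{h-1}$ and $1/\mu_{\min}=t=m^h$. The gain is of order $m$, whatever the height. It is of order $k$ on a star and is bounded on binary trees. By Remark \ref{R:leaves}, this order is obtained without over-relaxing any interior vertex. This is a worst-case counterpart of the experiments in \cite[Section 5]{Bor}, where leaf subnetworks performed better than deeper ones.

\emph{Combs.} Take a path of $n$ vertices, rooted at one end, and attach one leaf to each. Then $k=2n$, $t=n$ and $\Phi=\log_2(1+n)$. With parameters in $(0,2)$, no weights give a worst-case gap larger than $O(\lambda/k)$. The weights of Corollary \ref{C:weights} and the parameters of Theorem \ref{T:upper} give a gap of order $\lambda/\log k$.

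Finally, the factor $\Lambda$ in the lower bounds of Theorem \ref{T:optimal} cannot be removed in general. On a star with at least $m=\lfloor\Lambda\rfloor$ leaves, give $m$ leaves a common row and make the remaining rows orthonormal and orthogonal to it. Then $P^{\vec\omega}$ has the eigenvalue $1-\sum_\ell\theta_\ell$, where the sum runs over these $m$ leaves. So $\gamma(\vec\omega)>0$ forces $\tau>m/2$. Proposition \ref{P:lower} then gives $\gamma(\vec\omega)\le2C\lambda/m$ for all parameters, while $\Gamma=1$.

\end{document}
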